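\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stat}{\ensuremath{\widetilde{\mathsf{KWR}}_{\mathrm{stat}}}}
\newcommand{\test}{\ensuremath{\widetilde{\mathsf{KWR}}_{\mathrm{p}}}}

\begin{document}

\title{\textbf{The Exact Sensitivity and Optimal Private Release\\ of the Kruskal-Wallis Statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The Kruskal-Wallis test is the standard rank-based way to compare several groups. Couch, Kazan, Shi, Bray and Groce made it differentially private by bounding the sensitivity of its statistic by 87. We determine the sensitivity exactly, for every database size $n\ge3$ and every number of groups. It is always below 12 and equals $12-24/\sqrt n+O(1/n)$. We also show that the best worst-case error of any $\eps$-differentially private algorithm for this statistic tends to $12e^{\eps/2}/(e^\eps-1)$. Typical databases need far less noise. We give an efficient algorithm whose error is optimal up to a universal factor near every database, and which comes arbitrarily close to the optimal leading constant. For a fixed number of comparably sized groups, its error under the null hypothesis is $O(n^{-1/2})$, where the earlier error does not decrease with $n$. The resulting p-value is valid in finite samples for all group sizes.

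\section{Introduction}

Suppose a hospital wants to know whether recovery times differ among three treatments. The times are skewed, so its analysts rank the patients, compute the Kruskal-Wallis statistic $h$, and declare a difference at the 5\% level if $h$ exceeds about 6. Both the treatment and the recovery time of each patient are confidential, so $h$ must be perturbed before it is published.

Couch et al.~\cite{couch} gave the first private version of this test. Their Theorem 3.1 states that changing one row changes $h$ by at most 87, so that Laplace noise of scale $87/\eps$ suffices. This noise dwarfs the critical value however many patients are enrolled. They therefore recommended a different statistic, built from absolute values. That left open how much noise $h$ itself requires. In this paper we answer that question, both in the worst case and database by database.

\subsection{Our contributions}

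\paragraph{Exact sensitivity} We give a formula for the global sensitivity of $h$ and databases that attain it (Theorem \ref{thm:main}). The constant 87 can be replaced by 12, and by no smaller constant. The proof follows the \emph{within}-group sum of squares, which cannot decrease when a row is inserted.

\paragraph{Optimal release} Let $R(\x)$ be the length of the range of $h$ as one row of the database $\x$ varies, and let $c_\eps=e^{\eps/2}/(e^\eps-1)$. We show that the best achievable error near $\x$ is asymptotically $c_\eps R(\x)$, provided $R(\x)$ is large compared with the reciprocal of the smallest group size (Theorem \ref{thm:sharp}). The lower bound covers all $\eps$-differentially private algorithms, and it identifies the worst-case error as $12c_\eps$ in the limit (Corollary \ref{cor:minimax}). With no condition on $R(\x)$, we determine the best error up to a universal factor (Theorem \ref{thm:rate}).

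\paragraph{A complete test} Using standard tools, we turn the private statistic into a p-value that is valid for all group sizes and approaches the public p-value as the groups grow (Theorem \ref{thm:test}).

\medskip\noindent All of our claims are analytic, and we report no simulations.

\section{Background}

We first fix terminology and state the results we use, and then describe earlier work.

\subsection{Hypothesis Testing}

A database has $n$ rows. Each row consists of a group label in $\{1,\dots,g\}$ and a real value. As in \cite{couch}, $n$ and $g\ge2$ are public, the group sizes are private, and groups may be empty. The null hypothesis $H_0$ says that, given the labels, the values are exchangeable (for example, i.i.d.). A p-value $p$ is \emph{valid} if $\Pr[p\le\alpha]\le\alpha$ under $H_0$ for every $\alpha\in[0,1]$.

\subsection{Differential Privacy}

Two databases of size $n$ are \emph{neighbors} if they differ in one row. The label, the value, or both may differ.

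\begin{definition}[\cite{dmns}]
An algorithm $\A$ is \emph{$\eps$-differentially private} if $\Pr[\A(\x)\in E]\le e^\eps\Pr[\A(\x')\in E]$ for all neighbors $\x,\x'$ and all measurable sets $E$.
\end{definition}

The \emph{local sensitivity} $LS_f(\x)$ is the largest value of $|f(\x)-f(\x')|$ over neighbors $\x'$ of $\x$. The \emph{global sensitivity} $GS_f$ is its maximum over $\x$. Releasing $f(\x)+\mathsf{Lap}(GS_f/\eps)$ is $\eps$-differentially private. Privacy survives post-processing, and the parameters of separate releases add \cite{dmns}. The best additive noise is also known.

\begin{theorem}[Geng and Viswanath {\cite[Theorems 3 and 4]{gv}}]\label{thm:gv}
Suppose a real random variable $Y$ satisfies $\Pr[Y\in E]\le e^\eps\Pr[Y+s\in E]$ for all measurable $E$ and all $|s|\le1$. Then
\[\E|Y|\ge c_\eps=\frac{e^{\eps/2}}{e^\eps-1}.\]
The staircase density, proportional to $\exp(-\eps\lfloor|s|+1-\theta\rfloor)$ with $\theta=1/(1+e^{\eps/2})$, satisfies the condition and attains equality.
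\end{theorem}

\subsection{Related Work}

The tests of Couch et al.\ have served as benchmarks for private Kolmogorov-Smirnov tests \cite{awan} and for general tests based on subsampling \cite{pena,kazan}. Levine and Ramsay \cite{levine} extend their methods to scale tests and transformed ranks, and Kim and Schrab \cite{kim} give private permutation tests calibrated to global sensitivity. We know of no earlier improvement on the bound 87, and of no earlier lower bound for releasing $h$.

Our algorithm uses the smooth sensitivity framework of Nissim, Raskhodnikova and Smith \cite{nrs}. Hlad\'ik and T\v{e}tek \cite{ht} showed that polynomial-tailed noise in this framework can approach the Laplace distribution. We use the same idea to approach the staircase. Scaling noise to the influence of a single row appears in work on M-estimators \cite{avella} and U-statistics \cite{ustat}.

We judge algorithms on neighborhoods of a database, in the spirit of Asi and Duchi \cite{asi}, whose inverse sensitivity mechanism is instance-optimal up to constant or logarithmic factors for general statistics. Exact constants are known for bounded means \cite{ksw} and, locally, for moments in the add-remove model \cite{takakura}. Our lower bound averages over shifts, an invariance idea also used in \cite{gv}. Our p-value combines the methods of Berger and Boos \cite{bb} and Dufour \cite{dufour} with the private lower bound on group size from the Mann-Whitney test of \cite{couch}.

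\section{Worst-Case Noise}

\subsection{The Kruskal-Wallis test}

Let group $i$ have size $n_i$, ranks $r_{ij}$ and mean rank $\bar r_i$. Put $\bar r=(n+1)/2$ and $\kappa_n=12/(n(n+1))$. The between-group and within-group sums of squares are
\[B=\sum_i n_i(\bar r_i-\bar r)^2,\qquad W=\sum_i\sum_j(r_{ij}-\bar r_i)^2,\]
where empty groups contribute zero. Since $B+W=n(n^2-1)/12$, the statistic of Kruskal and Wallis \cite{kw} is
\begin{equation}\label{eq:h}
h=\kappa_nB=n-1-\kappa_nW.
\end{equation}

We follow \cite{couch} in breaking ties at random, using an independent continuous key for each row position. With the keys fixed, neighbors remain neighbors, and a mixture of $\eps$-differentially private algorithms is $\eps$-differentially private. We may therefore assume throughout that the values in a database are distinct. The \emph{error} of an algorithm $\A$ at $\x$ is $\E|\A(\x)-h(\x)|$.

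\subsection{Privatized Kruskal-Wallis}

Write $\Delta=\Delta(n,g)$ for the global sensitivity of $h$. Our main theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $k$ be the largest integer with $k(2k+1)\le2n$. Then
\[
\Delta(n,g)=
\begin{cases}
\dfrac{12}{n(n+1)}\cdot\dfrac{k}{k+1}\Big(n-\dfrac{k+1}{2}\Big)^2 & \text{if } g\ge3,\\[12pt]
\dfrac{12}{n+1}\,\displaystyle\max_{a\in\{1,\dots,n-2\}}\frac{a(n-1-a)}{a+1} & \text{if } g=2.
\end{cases}
\]
In both cases $\Delta<12$ and $\Delta=12-24/\sqrt n+O(1/n)$.
\end{theorem}

In the extreme case, one group consists of roughly the $\sqrt n$ lowest rows and then receives the highest row.

\paragraph{Comparison to previous work} The private statistic of \cite{couch} remains $\eps$-differentially private with $\mathsf{Lap}(\Delta/\eps)$ in place of $\mathsf{Lap}(87/\eps)$. This divides the noise by more than $7.25$ for every $n$. Table \ref{tab} gives some values.

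\begin{table}[ht]
\centering
\caption{Sensitivity of the Kruskal-Wallis statistic, to two decimals.}\label{tab}
\begin{tabular}{rccc}
\hline
$n$ & Exact, $g=2$ & Exact, $g\ge3$ & Bound in \cite{couch}\\
\hline
10 & 5.09 & 5.25 & 87\\
30 & 7.74 & 7.84 & 87\\
100 & 9.62 & 9.65 & 87\\
1000 & 11.24 & 11.24 & 87\\
\hline
\end{tabular}
\end{table}

\section{Data-Dependent Noise}

The extreme databases of Theorem \ref{thm:main} are unusual. To describe the noise needed at a given database $\x$, define
\[m=\min_i n_i,\qquad M=\max_{i:\,n_i>0}\frac{|\bar r_i-\bar r|}{n},\qquad R=\max_u h(\y+u)-\min_u h(\y+u).\]
Here $\y$ is $\x$ without its first row, and $\y+u$ is $\y$ with a row $u$ inserted. We read $1/0$ as $\infty$. Constants hidden by $O(\cdot)$ are universal unless we say otherwise.

Clearly $R\le\Delta$. After sorting, $R$ can be computed in $O(ng)$ operations: for each label, slide $u$ through the $n$ ranks, updating at most two rank sums per step. Lemma \ref{lem:R} shows that
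\begin{equation}\label{eq:RM}
24M-O(1/m)\le R\le108M+252/m.
\end{equation}

\subsection{A Differentially Private Algorithm}

\begin{definition}
Let $0<\gamma\le1$, and let $Z$ have finite mean and density $e^{-V}$ with $V$ locally Lipschitz. The pair $(Z,\gamma)$ is \emph{$\eps$-admissible} if there are $\eps_1>0$ and $\Lambda\ge1$ with $\eps_1+\Lambda\gamma\le\eps$ such that
\[|V(s)-V(s')|\le\eps_1\ \text{ whenever }|s-s'|\le1,\qquad 0\le sV'(s)\le\Lambda\ \text{ almost everywhere.}\]
\end{definition}

For $\eps\le1$, the \emph{basic pair} has density proportional to $(1+\eps|s|/8)^{-4}$ and $\gamma=\eps/8$. It is admissible with $\eps_1=\eps/2$ and $\Lambda=4$, and it has $\E|Z|=4/\eps$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm} \stat\textbf{:} Range-Calibrated Kruskal-Wallis Statistic
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $\x$, an $\eps$-admissible pair $(Z,\gamma)$\\
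\hspace*{1em}$S(\x)\longleftarrow\min\{\Delta,\ R+264/(\gamma m)\}$\\
\hspace*{1em}$\widetilde h\longleftarrow h(\x)+S(\x)Z$\\
\textbf{Output:} $\widetilde h$
\smallskip\hrule\medskip

\begin{theorem}\label{thm:priv}
For every $\eps$-admissible pair, \stat\ is $\eps$-differentially private.
\end{theorem}

The proof is in Appendix \ref{app:priv}. It rests on the fact that the effects of two different rows on $h$ add, up to an error of $132/m$ (Lemma \ref{lem:second}).

\subsection{Optimality}

An algorithm that ignores its input can be exactly right at one database, so a lower bound must look at a neighborhood. Let $\mathrm{err}_t(\A,\x)$ be the supremum of the error of $\A$ over databases that differ from $\x$ in at most $t$ rows.

\begin{theorem}\label{thm:sharp}
Fix $\eps>0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are an $\eps$-admissible pair and a constant $C=C(\eps,\eta)$ such that, for all $n$, $g$ and $\x$, the error of \stat\ at $\x$ is at most
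\[(1+\eta)\,c_\eps\min\{\Delta,\ R+C/m\}.\]
\item[(b)] Take any sequence of databases $\x$ with $mR\to\infty$, any sequence $t\to\infty$, and any sequence of $\eps$-differentially private algorithms $\A$. Then
\[\mathrm{err}_t(\A,\x)\ge(1-o(1))\,c_\eps R(\x).\]
\end{enumerate}
\end{theorem}

The two parts match. If $t=o(mR)$, then Lemma \ref{lem:R}(a) shows that $R+C/m$ is $(1+o(1))R(\x)$ throughout the neighborhood.

\begin{corollary}\label{cor:minimax}
Fix $g\ge2$ and $\eps>0$. Taking the infimum over all $\eps$-differentially private algorithms,
\[\lim_{n\to\infty}\ \inf_\A\ \sup_\x\ \E|\A(\x)-h(\x)|=\frac{12e^{\eps/2}}{e^\eps-1}.\]
\end{corollary}

The next result is non-asymptotic and also covers small and empty groups.

\begin{theorem}\label{thm:rate}
There is a universal constant $C$ with the following property. Let $0<\eps\le1$ and $n\ge8/\eps$, and put
\[\rho(\x)=\frac1\eps\min\Big\{1,\ M+\frac1{\eps m}\Big\}.\]
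At every $\x$, the error of \stat\ with the basic pair is at most $C\rho(\x)$, and every $\eps$-differentially private $\A$ has $\mathrm{err}_{2/\eps}(\A,\x)\ge\rho(\x)/C$.
\end{theorem}

These results are proved in Appendices \ref{app:sharp} and \ref{app:rate}.

\paragraph{Comparison to previous work} Since $h\ge\kappa_nmn^2M^2$, we have $M\le\sqrt{h/m}$. Under $H_0$ we have $\E h\le g-1$, so the expected error with the basic pair is
\[O\Big(\frac1\eps\sqrt{\frac gm}+\frac1{\eps^2m}\Big),\]
against $87/\eps$ in \cite{couch}. We have not optimized the constant 264, and this gain appears only for large groups. For small groups, Laplace or staircase noise scaled to $\Delta$ is the better choice.

\subsection{A Complete Test}

In finite samples the null distribution of $h$ depends on the group sizes. For example, the largest possible value is $1.8$ for sizes $(1,3)$ and $2.4$ for sizes $(2,2)$. The equal-groups reference distribution used in \cite{couch} is thus an approximation. We instead maximize the p-value over all sizes that are consistent with a private lower bound on $m$.

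\medskip\hrule\smallskip
\noindent\textbf{Algorithm} \test\textbf{:} Complete Range-Calibrated Test
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $\x$, an $\eps_h$-admissible pair, $\eps_m$, $\beta\in(0,1/2]$, a number of simulations $z$\\
\hspace*{1em}$\widetilde h\longleftarrow\stat(\x)$\\
\hspace*{1em}$m^*\longleftarrow\min\{\lfloor n/g\rfloor,\ m+\mathsf{Lap}(1/\eps_m)+\ln(2\beta)/\eps_m\}$\\
\hspace*{1em}\textbf{for} each size vector $\mathbf n$ with sum $n$, all entries at least $m^*$, and first entry positive\\
\hspace*{2.5em}run \stat\ on $z$ independent null databases with sizes $\mathbf n$ and first row in group 1\\
\hspace*{2.5em}$p_{\mathbf n}\longleftarrow(1+\text{number of outputs that are at least }\widetilde h)/(z+1)$\\
\hspace*{1em}$p\longleftarrow\min\{1,\ \beta+\max_{\mathbf n}p_{\mathbf n}\}$\\
\textbf{Output:} $\widetilde h$, $p$
\smallskip\hrule\medskip

There are at most $(n+1)^g$ size vectors, so the running time is polynomial for fixed $g$. Let $\bar F$ be the upper tail function of $\chi^2_{g-1}$, so that $\bar F(h)$ is the usual public p-value.

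\begin{theorem}\label{thm:test}
Algorithm \test\ is $(\eps_h+\eps_m)$-differentially private, and its p-value is valid for all $n$, $z$ and group sizes. Moreover, fix $g$, $\eps_m$ and the admissible pair, and take $z\ge n$. Along any sequence of databases with $m\to\infty$ and $\ln(1/\beta)=o(m)$,
\[|p-\bar F(h(\x))|\le\beta+o_P(1).\]
\end{theorem}

The proof is in Appendix \ref{app:test}.

\paragraph{Comparison to previous work} The test recommended in \cite{couch} uses a statistic $h_{abs}\le\frac4{n+1}\sum_in_i|\bar r_i-\bar r|$. Its critical value is simulated with equal groups and has order $\sqrt n$. Suppose that $g-1$ of the groups have size $m$, where $m\to\infty$ and $m=o(\sqrt n)$. Then $h_{abs}\le4(g-1)m$, so the power of that test tends to zero whatever the effect. If one small group holds the lowest ranks, then $h\to\infty$, and \test\ with any fixed $\beta<\alpha$ rejects with probability tending to one. We do not claim that \test\ is more powerful at every sample size.

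\section{Conclusion}

The sensitivity of the Kruskal-Wallis statistic has an exact formula with limit 12, and this constant governs the worst-case error of every $\eps$-differentially private algorithm. At an individual database with large groups, the same role is played by the easily computed range $R$. Our lower bounds concern the release of $h$ under pure differential privacy. They do not determine the most powerful private test, or the best error under $(\eps,\delta)$-differential privacy.

\appendix
\section{Supplementary Proofs}

Throughout, $T_i=n_i(\bar r_i-\bar r)$ is the centered rank sum of group $i$, so that $B=\sum_iT_i^2/n_i$. For rows $w,w'$, let $\sgn(w-w')$ be the sign of the difference of their values. The centered rank of $w$ is $\frac12\sum_{w'\ne w}\sgn(w-w')$. We often use $m\le n/2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We start with two algebraic lemmas. For real $j\ge0$ and integer $r\ge1$, define
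\begin{align*}
f_j(r)&=\frac{j}{j+1}\Big(r-\frac{j+1}2\Big)^2,\qquad \Phi(r)=\max_{j\in\{0,\dots,2r-1\}}f_j(r),\\
G_j(r)&=f_j(r+1)-f_j(r)=\frac{j(2r-j)}{j+1}=2r+1-j-\frac{2r+1}{j+1}.
\end{align*}
Then $\Phi(1)=0$ and $\Phi$ is nondecreasing. For every integer $j\ge0$,
\begin{equation}\label{eq:G}
G_j(r)\le\Phi(r+1),
\end{equation}
because $G_j(r)\le f_j(r+1)$ always and $G_j(r)\le0$ when $j\ge2r$. For $r\ge2$, let $k(r)\ge1$ be the largest integer $k$ with $k(2k+1)\le2r$.

\begin{lemma}\label{lem:max}
Let $r\ge2$ and $k=k(r)$. As a function of the integer $j$, $f_j(r)$ is increasing on $[0,k]$ and nonincreasing on $[k,2r-1]$. Hence $\Phi(r)=f_k(r)$, and
\begin{equation}\label{eq:inc}
\Phi(r+1)\ge\Phi(r)+G_k(r),\qquad\Phi(r+2)\ge\Phi(r)+G_k(r)+G_k(r+1).
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge1$,
\begin{equation}\label{eq:d}
f_j(r)-f_{j-1}(r)=\frac{r^2}{j(j+1)}-r+\frac j2.
\end{equation}
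The right side is convex in $r$. It equals $(1-j)/(4j)\le0$ both at $2r=j+1$ and at $2r=j(2j+1)-1$, and it equals $j/(4j+4)>0$ at $2r=j(2j+1)$. It is therefore nonpositive between the first two points and positive from the third point on. For \eqref{eq:inc}, use $\Phi(s)\ge f_k(s)$ for $s\ge r$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $r\ge2$, $k=k(r)$, $K=k+1$ and $\{s,s'\}=\{r,r+1\}$. Put $e_j(s)=G_j(s)-G_k(s)$.
\begin{enumerate}
\item[(a)] For integers $0\le j\le k$ we have $e_j(s)\le\min\{0,\,j-K/2\}$. For integers $j>k$ we have $e_j(s)\le K/2$.
\item[(b)] If $0\le j\le j'$ are integers, or if $j=j'\ge0$ is real, then
\[G_j(s)+G_{j'}(s')-\frac{2jj'}{j'+1}\le\Phi(r+2)-\Phi(r).\]
\end{enumerate}
\end{lemma}

\begin{proof}
The definitions of $G$ and $k$ give
\[e_j(s)=(j-k)\Big(\frac{2s+1}{(j+1)K}-1\Big),\qquad 2k^2+k+1\le2s+1\le K(2K+1)+2\le K(2K+2).\]

(a) If $j<k$, the second factor of $e_j(s)$ is at least $(k^2+1)/(kK)\ge K/(2k)$. So for $j\le k$ we have $e_j(s)\le-(k-j)K/(2k)$. This is at most $0$, and it is at most $j-K/2$ because $K\le2k$.

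If $j=k+d$ with $d>0$, then
\begin{equation}\label{eq:e}
e_j(s)\le\frac{d(K+2-d)}{K+d}.
\end{equation}
The right side is at most $K/2$ when $2d^2-(K+4)d+K^2\ge0$. For $K=2$ this quadratic is $2(d-1)(d-2)$, which is nonnegative at integers. For $K\ge3$ its discriminant is negative.

(b) By \eqref{eq:inc} it suffices to show that $e_j(s)+e_{j'}(s')\le2jj'/(j'+1)$. Suppose first that $j,j'$ are integers. If $j'\le k$, the left side is nonpositive. If $j'>k$, the right side is at least $j$. By (a), the left side is then at most $(j-K/2)+K/2=j$ when $j\le k$, and at most $K\le j$ when $j>k$.

Now let $j=j'$ be real. If $j\le k$, both terms on the left are nonpositive, since $2k^2+k+1\ge K^2$. If $j=k+d$ with $d>0$, then \eqref{eq:e} holds for both terms, and we need $d(k+3-d)\le(k+d)^2$. The difference of the two sides is $k^2+(k-3)d+2d^2\ge1-2d+2d^2>0$.
\end{proof}

The next lemma is the core of the proof.

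\begin{lemma}\label{lem:insert}
If $\y$ has $n-1$ rows, then for every row $u$,
\[0\le W(\y+u)-W(\y)\le\Phi(n).\]
\end{lemma}

\begin{proof}
Name the rows of $\y$ by their ranks $1,\dots,n-1$ in $\y$. Let $u$ receive rank $q$ and join group $b$, which has $a$ members in $\y$. We perform the insertion in two steps: the rows $q,\dots,n-1$ move up by one, and then $u$ joins its group. Let $\mu_i$ and $\mu_i'$ be the mean rank of group $i$ before and after the first step, and let $i(r)$ be the group of row $r$.

If $t_i$ rows of a group of size $a_i$ move, then $a_i\mu_i^2$ grows by $t_i(\mu_i+\mu_i')$. The first step therefore changes $W$ by $\sum_{r\ge q}D_r$, where
\[D_r=2r+1-\mu_{i(r)}-\mu'_{i(r)}.\]
The second step adds $A=\frac a{a+1}(q-\mu_b')^2$, with $A=0$ if $a=0$. Thus
\begin{equation}\label{eq:insert}
I:=W(\y+u)-W(\y)=A+\sum_{r=q}^{n-1}D_r.
\end{equation}
A group's contribution to $W$ is the sum of its squared pairwise rank differences divided by its size. The first step shortens no such difference, so $I\ge0$.

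Reversing the order of all values preserves $W$. We may therefore assume that $a=0$ or $\mu_b'\le q$. If $q=1$, this forces $a=0$, and the first step is a translation, so $I=0$. Assume $q\ge2$. We prove three inequalities:
\begin{align}
A&\le\Phi(q),\label{eq:L0}\\
D_r+D_{r+1}&\le\Phi(r+2)-\Phi(r)&&(q\le r\le n-2),\label{eq:L1}\\
A+D_q&\le\Phi(q+1)&&(q\le n-1).\label{eq:L2}
\end{align}
These give $I\le\Phi(n)$ by telescoping. Start from \eqref{eq:L0} if $n-q$ is even and from \eqref{eq:L2} if it is odd, and pair the remaining rows.

\medskip\noindent\textbf{Proof of \eqref{eq:L0}.} If $a\ge1$, then $(a+1)/2\le\mu_b\le\mu_b'\le q$. Hence $a\le2q-1$ and $A\le f_a(q)\le\Phi(q)$.

\medskip
For the other two inequalities, define the \emph{excess} of a set of $j$ rows of $\y$ to be its rank sum minus $j(j+1)/2$. Excesses are nonnegative. Applying this to the union of disjoint sets with sizes $j,j'$ and excesses $E,E'$ gives
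\begin{equation}\label{eq:excess}
E+E'\ge jj'.
\end{equation}
Suppose that $r\ge q$, and that the other members of the group of $r$ number $j$ and have excess $E$. Then $\mu_{i(r)}=j/2+(r+E)/(j+1)$ and $\mu'_{i(r)}\ge\mu_{i(r)}+1/(j+1)$, so
\begin{equation}\label{eq:D}
D_r\le G_j(r)-\frac{2E}{j+1}.
\end{equation}

\noindent\textbf{Proof of \eqref{eq:L1}.} Suppose the two rows lie in different groups. Call them $s$ and $s'$, with $j\le j'$ other members respectively. By \eqref{eq:excess} and \eqref{eq:D},
\[D_r+D_{r+1}\le G_j(s)+G_{j'}(s')-\frac{2jj'}{j'+1}.\]
Suppose instead that they share a group with $2j$ other members, where $j$ may be a half-integer. The mean of this group is at least $(2r+1+j(2j+1))/(2j+2)$, and the first step raises it by at least $1/(j+1)$. Hence
\[D_r+D_{r+1}\le\frac{j(4r+2-4j)}{j+1}=G_j(r)+G_j(r+1)-\frac{2j^2}{j+1}.\]
In both cases Lemma \ref{lem:pair}(b) applies.

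\medskip\noindent\textbf{Proof of \eqref{eq:L2}.} If $a=0$, use \eqref{eq:D} and \eqref{eq:G}. So let $1\le a\le2q-1$.

\medskip\noindent\textbf{Case 1:} Row $q$ is in group $b$.

Put $v=q-\mu_b$. Since $\mu_b+1/a\le\mu_b'\le q$,
\[A+D_q\le\frac a{a+1}\Big(v-\frac1a\Big)^2+2v+1-\frac1a=\frac a{a+1}(v+1)^2\le f_a(q+1)\le\Phi(q+1).\]

\noindent\textbf{Case 2:} Row $q$ is in another group, with $j$ other members.

Let $E$ be the excess of group $b$. Since $\mu_b\le q$, we have $0\le E\le E_1:=a(q-(a+1)/2)$. By \eqref{eq:excess} and \eqref{eq:D},
\[A+D_q\le F(E):=\frac a{a+1}\Big(q-\frac{a+1}2-\frac Ea\Big)^2+G_j(q)-\frac{2(aj-E)_+}{j+1}.\]
The function $F$ is convex on $[0,\min\{aj,E_1\}]$ and decreasing on the rest of $[0,E_1]$. It is therefore enough to check three points.

\emph{At $E=E_1$,} we have $F\le G_j(q)\le\Phi(q+1)$ by \eqref{eq:G}.

\emph{At $E=aj$, when $0<aj\le E_1$,} we have $j\ge1$ and $q-j\ge(a+1)/2$. So
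\[F=f_a(q-j)+G_j(q)\le\Phi(q-1)+G_j(q).\]
For $q=2$ this is at most $\Phi(q+1)$ by \eqref{eq:G}. For $q\ge3$ the same bound follows from Lemma \ref{lem:pair}(b), with $r=s=q-1$ and the integers $0$ and $j$.

\emph{At $E=0$,} let $k=k(q)$ and $K=k+1$. By \eqref{eq:inc},
\[F(0)-\Phi(q+1)\le e_j(q)-\big(f_k(q)-f_a(q)\big)-\frac{2aj}{j+1}.\]
Both subtracted terms are nonnegative, so we are done if $j\le k$. If $j\ge K$, then $e_j(q)\le K/2$, and we show that one of the subtracted terms is at least $K/2$. If $a\ge k-1$, then $4a\ge K+1$, using $a\ge1$ when $k=1$. In that case $2aj/(j+1)\ge2aK/(K+1)\ge K/2$. If $a\le k-2$, then Lemma \ref{lem:max}, \eqref{eq:d} and $q\ge k^2$ give
\[f_k(q)-f_a(q)\ge f_{k-1}(q)-f_{k-2}(q)\ge q\Big(\frac q{k(k-1)}-1\Big)\ge\frac{k^2}{k-1}\ge\frac K2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any two neighbors have the form $\y+u$ and $\y+u'$.

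\medskip\noindent\textbf{Three or more groups.} By \eqref{eq:h} and Lemmas \ref{lem:max} and \ref{lem:insert}, $\Delta\le\kappa_n\Phi(n)=\kappa_nf_k(n)$. For equality, put the lowest $k$ rows of $\y$ in group 1 and the others in group 2. Inserting a new highest row raises $W$ by $f_k(n)$ if it joins group 1, and by $0$ if it joins group 3.

\medskip\noindent\textbf{Two groups.} Let $U=\sum\sgn(w-w')$, summed over $w$ in group 1 and $w'$ in group 2. Then $T_1=-T_2=U/2$, so
\[h=\frac3{n+1}\cdot\frac{U^2}{n_1n_2},\]
where the ratio is $0$ if a group is empty. Let $\y$ have group sizes $a\le a'$, so that $a+a'=n-1$, and put $v=|U(\y)|\le aa'$.

Suppose $a\ge1$, and let $s\in\{a,a'\}$ be the size of the group that $u$ does not join. Inserting $u$ changes $U$ by at most $s$ and makes $n_1n_2=aa'+s$. Hence
\[\frac{(v-s)_+^2}{aa'+s}\le\frac{U^2}{n_1n_2}\le\frac{(v+s)^2}{aa'+s}.\]
The left end is nonincreasing in $s$. The right end is increasing in $s$, because $v+s<2(aa'+s)$. So all values lie in the interval for $s=a'$. The length of that interval increases with $v$ and equals $4aa'/(a+1)$ at $v=aa'$. Both of its ends are attained when the smaller group holds the lowest $a$ ranks and $u$ joins it at the bottom or at the top.

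If $a=0$, the ratio lies in $[0,n-1]$. For $n\ge3$ this interval is no longer than the length $2(n-2)$ obtained at $a=1$. Allowing $a>a'$ does not increase the maximum of $aa'/(a+1)$, and the formula follows.

\medskip
Both formulas are visibly below 12. For the expansion, note that $k=\sqrt n+O(1)$ and
\[f_k(n)=n^2-\frac{n^2}{k+1}-kn+\frac{k(k+1)}4=n^2-2n^{3/2}+O(n).\]
Likewise $a(n-1-a)/(a+1)=n-a-n/(a+1)$ has maximum $n-2\sqrt n+O(1)$.
\end{proof}

\subsection{Changing two rows}

\begin{lemma}\label{lem:second}
Let $0\le m\le n/2$ be an integer. Let $\y$ have $n-2$ rows, with at least $m-2$ in each group. For rows $u_0,u_1,v_0,v_1$, put $h_{jl}=h(\y+u_j+v_l)$. Then
\[|h_{00}-h_{01}-h_{10}+h_{11}|\le132/m.\]
\end{lemma}

\begin{proof}
The left side is below 24 by Theorem \ref{thm:main}, so assume $m\ge3$. For any numbers $\nu_1,\dots,\nu_g$, a database without empty groups satisfies $B=L+Q$, where
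\begin{equation}\label{eq:LQ}
\begin{aligned}
Q&=\sum_i\frac{(T_i-\nu_in_i)^2}{n_i},\\
L&=\sum_i(2\nu_iT_i-\nu_i^2n_i)=\sum_{\{w,w'\}}(\nu_{i(w)}-\nu_{i(w')})\sgn(w-w')-\sum_w\nu_{i(w)}^2.
\end{aligned}
\end{equation}
Let group $i$ have size $a_i$ in $\y$, and take $\nu_i$ to be its mean centered rank in $\y$. Then $|\nu_i|\le(n-2-a_i)/2$.

In $L(\y+u+v)$, only the term of the pair $\{u,v\}$ depends on both $u$ and $v$. That term is at most $n$ in absolute value, so $L$ contributes at most $4n$ to the alternating sum.

To bound $Q$, let $d_i\in\{0,1,2\}$ be the number of new rows in group $i$. The centered rank of each old row moves by at most 1. The centered rank of a new row in group $i$ is within $n-a_i/2$ of $\nu_i$. Hence
\[|T_i-\nu_in_i|\le a_i+d_i(n-a_i/2),\qquad n_i=a_i+d_i.\]
The $i$th term of $Q$ is thus at most $a_i$ if $d_i=0$, at most $n^2/(m-1)+n+a_i$ if $d_i=1$, and at most $4n^2/m$ if $d_i=2$. Since $\sum_id_i=2$, $2/(m-1)\le3/m$ and $2n\le n^2/m$, we get $0\le Q\le4n^2/m+n$ in all cases.

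The alternating sum for $B$ is therefore at most $4n+2(4n^2/m+n)\le11n^2/m$ in absolute value. Multiply by $\kappa_n\le12/n^2$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $m$, $M$ and $R$ be the values at $\x$.
\begin{enumerate}
\item[(a)] If $\x'$ differs from $\x$ in at most one of the rows $2,\dots,n$, and arbitrarily in row 1, then $|R(\x')-R|\le132/m$.
\item[(b)] $LS_h(\x)\le R+132/m$.
\item[(c)] The bounds \eqref{eq:RM} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $R$ is the largest difference in $h$ between two choices of the first row. By Lemma \ref{lem:second}, changing another row changes each such difference by at most $132/m$. (The choices can be perturbed to avoid ties.)

(b) The range of $h$ as row $j$ varies is the value of $R$ after rows 1 and $j$ are exchanged. Apply (a).

(c) Both bounds are trivial for $m\le1$, so assume $m\ge2$. For the upper bound, use \eqref{eq:LQ} with $\nu_i=\bar r_i-\bar r$ computed from $\x$. Then $Q(\x)=0$ and $|\nu_i|\le nM\le n/2$. Changing one row changes $n-1$ pair terms of $L$ by at most $4nM$ each, and one square by at most $n^2M/2$.

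Let $a_i\ge m-1$ count the unchanged rows of group $i$. Let $d_i$ count how many of the two versions of the changed row have label $i$. In the new database $|T_i-\nu_in_i|\le a_i+d_in$, so
\[Q\le\sum_i\frac{(a_i+d_in)^2}{a_i}\le5n+\frac{4n^2}{m-1}\le\frac{21n^2}{2m}.\]
Thus $LS_h(\x)\le54M+126/m$, and $R\le2LS_h(\x)$ gives the upper bound.

For the lower bound, delete the first row. Let a group attaining $M$ now have size $a\ge m-1$ and mean centered rank $\nu$. Then $|\nu|\ge nM-\frac12-\frac n{m-1}$. By \eqref{eq:insert}, inserting a row into this group at the top or at the bottom raises $W$ by $\frac a{a+1}(n/2\mp\nu)^2$. Hence
\[R\ge\kappa_n\cdot\frac a{a+1}\cdot2n|\nu|\ge24M-O(1/m).\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:priv}}\label{app:priv}

\begin{proof}
We have $S(\x)>0$, and $S(\x)\ge LS_h(\x)$ by Lemma \ref{lem:R}(b). We claim that $S(\x')\le e^\gamma S(\x)$ for all neighbors. This is clear if $S(\x)=\Delta$. Otherwise $264/(\gamma m)<12$, so $1/(m-1)\le\gamma/2$, and Lemma \ref{lem:R}(a) gives
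\[S(\x')\le R+\frac{132}m+\frac{264}{\gamma(m-1)}=R+\frac{264}{\gamma m}\Big(1+\frac\gamma2+\frac1{m-1}\Big)\le(1+\gamma)S(\x).\]

The rest is the shift-and-scale argument of \cite{nrs}. The log density of the output at a point $o$ is $-\ln S-V((o-h)/S)$. Replacing $h(\x)$ by $h(\x')$, with $S=S(\x)$ fixed, changes it by at most $\eps_1$. Its derivative with respect to $\ln S$ is $sV'(s)-1$ at $s=(o-h)/S$, which is at most $\Lambda$ in absolute value. Replacing $S(\x)$ by $S(\x')$ therefore changes it by at most $\Lambda\gamma$. The total change is at most $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} and Corollary \ref{cor:minimax}}\label{app:sharp}

We first show that near $\x$, the statistic behaves like a sum of $t$ numbers in $[0,R]$.

\begin{lemma}\label{lem:sum}
Let $1\le t\le m/2$, and let $\Gamma\subset[0,1]$ be finite. There are rows $u_{a,j}$, for $a\in\Gamma$ and $j\le t$, with the following property. Let $\x(a_1,\dots,a_t)$ be $\x$ with row $j$ replaced by $u_{a_j,j}$ for each $j\le t$. Then changing one argument from $a$ to $a'$ changes $h$ by $(a'-a)R+O(t/m)$.
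\end{lemma}

\begin{proof}
Let $\y$ be $\x$ without its first row, and let $h_0=\min_uh(\y+u)$. We claim that every point of $[h_0,h_0+R]$ is within $24/n$ of some $h(\y+u)$.

Moving $u$ past an adjacent row changes at most two rank sums, each by 1. Since $|T_i|/n_i\le n/2$, this changes $B$ by at most $2n$ and $h$ by at most $24/n$. Start from a minimizing $u$, with label $b$. In the notation of \eqref{eq:insert}, slide it to rank $q=\lceil\mu_b\rceil$, where $A\le1$. (If group $b$ is empty in $\y$, then $A=0$ already.) Now give $u$ the label of a maximizing row. The terms $D_r$ do not depend on the label of $u$, so this raises $h$ by at most $\kappa_n\le24/n$. Finally, slide $u$ to the rank of the maximizing row. This path leads from $h_0$ to $h_0+R$, and no step raises $h$ by more than $24/n$. The claim follows.

For each $a\in\Gamma$, choose $u_a$ with $|h(\y+u_a)-h_0-aR|\le24/n$. Let the $u_{a,j}$ have the same label as $u_a$ and the same rank relative to $\y$. Perturb their values so that they differ from each other and from those in $\x$.

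If the other $n-1$ rows were those of $\y$, replacing $u_{a,j}$ by $u_{a',j}$ would change $h$ by $(a'-a)R+O(1/n)$. The actual other rows are obtained from those of $\y$ by $t-1$ replacements that leave rows $t+1,\dots,n$ intact. By Lemma \ref{lem:second}, each replacement alters the change in $h$ by at most $132/(m-t)\le264/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
The error of \stat\ is $S(\x)\E|Z|$, so we need admissible pairs with $\E|Z|\to c_\eps$. Let $\sigma(s)=\lfloor|s|+1-\theta\rfloor$ as in Theorem \ref{thm:gv}. For $\ell\ge\max\{3,\eps\}$, put
\[\sigma_\ell(s)=\ell\int_0^{1/\ell}\sigma(|s|+v)\,dv,\qquad\eps_1=\Big(1-\frac1\ell\Big)\eps,\qquad\Lambda=\ell^2,\qquad\gamma=\frac\eps{\ell^3}.\]
Let $Z$ have density proportional to $(1+\eps_1\sigma_\ell(s)/\ell)^{-\ell}$.

The function $\sigma_\ell$ is $\ell$-Lipschitz, nondecreasing in $|s|$, and at least $(|s|-1)_+$. It varies by at most 1 on any interval of length 1, so $V$ varies by at most $\eps_1$ there. Since $\eps_1\le\ell$,
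\[0\le sV'(s)\le\frac{\ell\eps_1(1+\sigma_\ell(s))}{1+\eps_1\sigma_\ell(s)/\ell}\le\ell^2.\]
Also $\eps_1+\Lambda\gamma=\eps$, so the pair is admissible.

As $\ell\to\infty$, the unnormalized density converges almost everywhere to $e^{-\eps\sigma(s)}$. It is bounded by $(1+\eps(|s|-1)_+/6)^{-3}$. Dominated convergence and Theorem \ref{thm:gv} give $\E|Z|\to c_\eps$. Choose $\ell$ large and put $C=264/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Decreasing $t$ cannot increase $\mathrm{err}_t$, so we may assume that $t\to\infty$ and $t=o(mR)$. Since $R<12$, eventually $t\le m/2$. Suppose that $\mathrm{err}_t(\A,\x)\le cR$ along a subsequence, for some $c<c_\eps$.

Apply Lemma \ref{lem:sum} with $\Gamma=\{0,1/\ell,\dots,1\}$ and $\ell=\lceil\sqrt t\rceil$. Draw $a_1,\dots,a_t$ independently and uniformly from $\Gamma$, and put
\[\X=\x(a_1,\dots,a_t),\qquad Y=\frac{\A(\X)-h(\X)}{R},\]
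where $R=R(\x)$. Then $\E|Y|\le c$.

Fix a Lipschitz function $\phi:\mathbb R\to[0,1]$. Changing $a_j$ from $a$ to $a'$ produces a neighboring database, and it changes $h/R$ by $a'-a+o(1)$ uniformly. Apply privacy with the other coordinates fixed, and then average over them. This gives
\begin{equation}\label{eq:cond}
\E[\phi(Y)\mid a_j=a]\le e^\eps\,\E[\phi(Y+a'-a)\mid a_j=a']+o(1),
\end{equation}
uniformly in $j$, $a$ and $a'$.

Averaging over $j$ removes the conditioning. Let $N_a$ be the number of $j$ with $a_j=a$. For any random variable $\xi\in[0,1]$,
\[\Big|\frac1t\sum_{j=1}^t\E[\xi\mid a_j=a]-\E\xi\Big|=\Big|\E\Big[\xi\Big(\frac{(\ell+1)N_a}t-1\Big)\Big]\Big|\le\sqrt{\ell/t},\]
because $(\ell+1)N_a/t$ has mean 1 and variance $\ell/t$. This bound tends to 0. Every $s\in[-1,1]$ is within $1/\ell$ of some difference $a'-a$. So \eqref{eq:cond} yields
\[\E\phi(Y)\le e^\eps\,\E\phi(Y+s)+o(1)\qquad\text{for every }|s|\le1.\]

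The laws of $Y$ are tight, so a further subsequence converges in distribution to some $Y_\infty$ with $\E|Y_\infty|\le c$. The limit satisfies $\E\phi(Y_\infty)\le e^\eps\E\phi(Y_\infty+s)$ for all such $\phi$ and $s$. This inequality extends to indicators of closed sets by monotone approximation, and to Borel sets by regularity. Theorem \ref{thm:gv} now gives $\E|Y_\infty|\ge c_\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Staircase noise scaled by $\Delta$ is $\eps$-differentially private and has error $c_\eps\Delta<12c_\eps$. For the lower bound, let group 1 hold the lowest $\lfloor\sqrt n\rfloor$ ranks, and divide the other rows evenly among the other groups. Then $m\to\infty$ and $M\to1/2$, so $R\to12$ by \eqref{eq:RM} and $R<12$. Apply Theorem \ref{thm:sharp}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
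With the basic pair the error is $(4/\eps)\min\{\Delta,\,R+2112/(\eps m)\}$. This is $O(\rho(\x))$ by \eqref{eq:RM}.

For the lower bound, let $t=2\lfloor1/\eps\rfloor$, so that $1/\eps\le t\le2/\eps\le n/4$. Let $\Omega$ be the largest difference in $h$ between databases that agree with $\x$ outside the first $t$ rows, and let $\x',\x''$ attain it. Applying privacy $t$ times gives
\[\Omega\le\E|\A(\x')-h(\x')|+\E|\A(\x')-h(\x'')|\le(1+e^{\eps t})\,\mathrm{err}_t(\A,\x).\]
Since $\eps t\le2$, it remains to show that $\rho(\x)=O(\Omega)$.

Move the first $t$ rows into a smallest group $b$. Its new size satisfies $n_b\le m+t\le3n/4$. Place $s$ of these rows above all other rows and the remaining $t-s$ below. Increasing $s$ by one raises $T_b$ by $n-n_b$ and lowers each other $T_i$ by its new size $n_i$. So $h$ is a quadratic function of $s$ with leading coefficient
\[\kappa_n\Big(\frac{(n-n_b)^2}{n_b}+n-n_b\Big)=\frac{12(n-n_b)}{(n+1)n_b}\ge\frac2{m+t}.\]
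Its second difference at $s=0,t/2,t$ is at least $t^2/(m+t)$ and at most $2\Omega$.

If $m<2t$, this gives $\Omega\ge t/6\ge\rho(\x)/6$. If $m\ge2t$, it gives $\Omega\ge t^2/(3m)$. In that case Lemma \ref{lem:sum} with $\Gamma=\{0,1\}$, together with \eqref{eq:RM}, also gives
\[\Omega\ge tR-O(t^2/m)\ge24tM-O(t^2/m).\]
Combining the two bounds, $\rho(\x)\le tM+t^2/m=O(\Omega)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

\begin{proof}
\textbf{Privacy.} The output depends on the data only through $\widetilde h$ and $m^*$. The sensitivity of $m$ is at most 1, so Theorem \ref{thm:priv}, composition and post-processing apply.

\medskip\noindent\textbf{Validity.} Condition on the labels. Renaming the groups does not affect $h$, $R$ or $m$, so assume that the first row is in group 1. Let $\mathbf n_0$ be the true size vector, and imagine that its simulations are run whether or not the loop reaches it. Under $H_0$ the ranks form a uniform permutation. Hence $\widetilde h$ and the $z$ simulated outputs are i.i.d., and $p_{\mathbf n_0}$ is valid.

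The Laplace tail gives $\Pr[m^*>m]\le\beta$. If $m^*\le m$, then $p\ge\min\{1,\beta+p_{\mathbf n_0}\}$. So for $\beta\le\alpha<1$,
\[\Pr[p\le\alpha]\le\beta+\Pr[p_{\mathbf n_0}\le\alpha-\beta]\le\alpha.\]
For $\alpha<\beta$ the probability is zero.

\medskip\noindent\textbf{Convergence.} Constants may now depend on the fixed parameters. By \eqref{eq:RM} and $M\le\sqrt{h/m}$, at every database
\begin{equation}\label{eq:small}
\E|\widetilde h-h|=O\big(\sqrt{h/m}+1/m\big).
\end{equation}
We use the classical fact that under $H_0$, $h$ converges in distribution to $\chi^2_{g-1}$ whenever the smallest group size tends to infinity \cite[Section V.2.2]{hs}. By \eqref{eq:small}, the same holds for the output of \stat. The limit is continuous and the sequence of size vectors is arbitrary. The tail functions therefore converge to $\bar F$ uniformly over thresholds and over size vectors whose entries are all at least $m/2$.

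Since $\ln(1/\beta)=o(m)$, we have $m^*\ge m/2$ with probability tending to one. By the Dvoretzky-Kiefer-Wolfowitz inequality, the probability that some simulated tail function differs anywhere from its expectation by more than $\tau$ is at most $2(n+1)^ge^{-2z\tau^2}$. This tends to zero for each $\tau>0$. Hence $\max_{\mathbf n}p_{\mathbf n}=\bar F(\widetilde h)+o_P(1)$.

Finally, \eqref{eq:small} gives $\widetilde h-h=o_P(1+h)$ at the observed database. Passing to subsequences on which $h$ converges or tends to infinity shows that $\bar F(\widetilde h)-\bar F(h)=o_P(1)$.
\end{proof}

\end{document}
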